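# Shrinking Dimer Dynamics for Saddle Point Search with Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we extend the stability theorem of Zhang and Du for the constrained shrinking dimer dynamics to problems with both equality and inequality constraints. We work in a Hilbert space, with independent active constraints and locally Lipschitz second derivatives. For each $k\ge1$ we construct a dynamic system that uses only first derivatives. We prove that its locally exponentially stable steady states correspond exactly to the strict index-$k$ saddle points, that is, the KKT points satisfying a second-order minimax condition with $k$ unstable directions tangent to the active constraints. The result holds for all positive relaxation constants and requires neither strict complementarity nor feasible initial data. Near a strongly stable saddle point, a variant with a small fixed tolerance converges uniformly under small perturbations of the problem, including those that change the active set. Examples show that the usual reflection of the projected force can be unstable, and that no continuous linear modification of this force can exponentially stabilize every mountain pass at a corner.

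*Keywords:* Saddle point, transition state, shrinking dimer dynamics, inequality constraints, strict complementarity, exponential stability

## 1. Introduction

Transition states determine the barriers between the wells of an energy landscape, and saddle points of higher index organize the connections among them. Surface-walking methods compute these unstable states by following a position together with its unstable directions. Examples include the dimer method [7], the gentlest ascent dynamics [5] and the shrinking dimer dynamics [18].

For equality constraints, Zhang and Du [19] introduced the constrained shrinking dimer dynamics (CSDD). Their main theorem identifies its linearly stable steady states with the constrained index-1 saddle points. Versions for arbitrary index were obtained by Yin, Huang and Zhang [17] and by Liu, Xie and Yuan [13]. Hu and Grazioli [9] treated embedded submanifolds, repeated eigenvalues and discrete iterations, and Du and Shi [4] analyzed discrete and momentum variants. Without constraints, there are also explicit basin estimates [15] and results for critical manifolds [14]. In all of these works the admissible set is a smooth manifold without boundary. Inequality constraints were left as an open problem in [19, Section 5], and we know of no such stability characterization for them.

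Inequalities arise whenever densities are nonnegative or particles cannot overlap. Squared slack variables turn them into equalities, but this creates critical points that are not KKT points (see [2, Remark 4.3]). It also makes the projected Hessian singular when an active constraint has a zero multiplier. Such a failure of strict complementarity is what happens when a saddle point meets the boundary as a parameter varies. The projected force is then not differentiable at the saddle point, so there is no Jacobian to examine. The difficulty also affects the method itself: reflecting the projected force can give an unstable system already for a quadratic energy on a half-plane.

We present an inequality constrained shrinking dimer dynamics (ICSDD) that overcomes this difficulty. Under the smoothness and independence assumptions of Section 2.1, Theorem 2.7 characterizes its locally exponentially stable steady states as the strict index-$k$ saddle points of Definition 2.1. These are the usual nondegenerate saddle points when strict complementarity holds, and they include all strongly stable points of index $k$ in the sense of Kojima [11]. No Hessian of the energy or the constraints is used, and feasibility and tangency are recovered in the limit. This gives a local answer to a second question in [19, Section 5], on Hessian-free treatments of general constraints. For strongly stable points and a small fixed tolerance, Theorem 3.2 gives a basin and a rate that do not deteriorate as a multiplier or a slack tends to zero.

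The construction draws on several earlier ideas. The projected force is the safe gradient field of Allibhoy and Cortés [2], who proved exponential stability of minimizers under strict complementarity. Active constraints are detected following Facchinei, Fischer and Kanzow [6]. Our correction to the reflection adapts the Follow-the-Ridge term of Wang, Zhang and Ba [16], which was designed for unconstrained minimax problems with known ascent variables and uses an inverse Hessian. Here the ascent directions and the correction are both found by the dynamics, and the linearization is replaced by a Lyapunov function adapted to the critical cone.

Section 2 formulates the ICSDD and proves the stability theorem. Section 3 treats time discretization, polyhedral constraints and perturbations. Section 4 relates the result to mountain passes and gives the two examples mentioned in the abstract.

## 2. Inequality Constrained Shrinking Dimer Dynamics

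We first specify the saddle points of interest and recall the CSDD. We then introduce the new system and analyze its equilibria.

### 2.1. Constrained saddle point

Let $\mathcal H$ and $\mathcal B$ be real Hilbert spaces. A superscript $T$ denotes the adjoint, so that $u^Tv$ is the inner product. The letters $c$ and $M$ denote positive constants that may change from line to line. We consider an energy $E:\mathcal H\to\mathbb R$ on
$$
\Omega=\{x:\ G_0(x)=0,\ \ G_i(x)\le0,\ i=1,\dots,m\},\tag{1}
$$
where $G_0:\mathcal H\to\mathcal B$ and $G_i:\mathcal H\to\mathbb R$. For $\sigma\subset\{1,\dots,m\}$, put $G_\sigma=(G_0,(G_i)_{i\in\sigma})$ and $J_\sigma=G_\sigma'$. Let $P_\sigma(x)$ be the orthogonal projection onto $\ker J_\sigma(x)$. We assume:

* **(A1)** $E$ and $G=(G_0,\dots,G_m)$ have locally Lipschitz second Fréchet derivatives.
* **(A2)** At each $x\in\Omega$, the operator $J_A(x)$ is surjective, where $A=\{i\ge1:G_i(x)=0\}$ is the active set.

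Gradients are taken in the inner product of $\mathcal H$, so Hessians are bounded operators.

Let $L(x,\eta)=E(x)+\eta^TG(x)$. A point $x^*\in\Omega$ is a *KKT point* if $\nabla_xL(x^*,\eta^*)=0$ for some $\eta^*$ with $\eta_i^*\ge0$ and $\eta_i^*G_i(x^*)=0$ for $i\ge1$. By (A2), $\eta^*$ is unique. At such a point, with active set $A$, we write
$$
A_+=\{i\in A:\eta^*_i>0\},\qquad H=\nabla_x^2L(x^*,\eta^*),\qquad P_*=P_A(x^*),
$$
$$
\mathcal T=\ker J_A(x^*),\qquad \mathcal T_+=\ker J_{A_+}(x^*),\qquad 
\mathcal C=\{u\in\mathcal T_+: G_i'(x^*)u\le0,\ i\in A\setminus A_+\}.
$$
Thus $\mathcal T$ is the tangent space of the active constraints, $\mathcal C$ is the critical cone, and $\mathcal T\subset\mathcal C\subset\mathcal T_+$. The projected Hessian is $\hat H=P_*H|_{\mathcal T}$. *Strict complementarity* means $A_+=A$, in which case the three sets coincide. We call $H$ *coercive* on a cone if $u^THu\ge c\|u\|^2$ there.

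**Definition 2.1.** A KKT point $x^*$ is a *strict index-$k$ saddle point* if there is a $k$-dimensional subspace $\mathcal V\subset\mathcal T$ such that, with $\mathcal K=\mathcal C$,
$$
H\text{ is negative definite on }\mathcal V\text{ and coercive on }\{u\in\mathcal K: Hu\perp\mathcal V\}.\tag{2}
$$
It is a *strong* index-$k$ saddle point if (2) holds with $\mathcal K=\mathcal T_+$.

For $k=0$, strictness is the classical second-order sufficient condition for a minimum. Under strict complementarity, it says that $\hat H$ is invertible with Morse index $k$. In finite dimensions, a saddle point is strong exactly when the restrictions of $H$ to $\mathcal T$ and to $\mathcal T_+$ are both nonsingular with index $k$. Under (A2), this is the criterion for strong stability with stationary index $k$ [10, 11].

The subspace $\mathcal V$ can always be chosen canonically.

**Lemma 2.2.** *Suppose (2) holds with $\mathcal K=\mathcal C$ or $\mathcal K=\mathcal T_+$. Then $\hat H$ is invertible, its negative spectral subspace $\mathcal V^*$ has dimension $k$, and (2) holds with $\mathcal V^*$ in place of $\mathcal V$.*

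**Proof.** The space $\mathcal T$ is the $H$-orthogonal direct sum of $\mathcal V$ and $\mathcal T\cap(H\mathcal V)^\perp$, and $H$ is coercive on the second summand. If $u=u_-+u_+$ is the corresponding decomposition, then $(u_+-u_-)^THu\ge c\|u\|^2$. Hence the self-adjoint operator $\hat H$ is bounded below, and so it is invertible. The same splitting gives $\dim\mathcal V^*=k$.

Let $u\in\mathcal K$ with $Hu\perp\mathcal V^*$, and put $w=\hat H^{-1}P_*Hu$. Then $w\perp\mathcal V^*$, $u-w\in\mathcal K$ and $H(u-w)\perp\mathcal T\supset\mathcal V$. Therefore
$$
u^THu=w^T\hat Hw+(u-w)^TH(u-w)\ge c(\|w\|^2+\|u-w\|^2)\ge \tfrac c2\|u\|^2.\qquad\square
$$

### 2.2. Formulation of the original CSDD

Let $m=0$. A dimer with center $x$, unit orientation $v$ and length $l$ has ends $x+(\alpha-1)lv$ and $x-(2-\alpha)lv$, where $\alpha\in[1,2]$. If $\hat F_1,\hat F_2$ are the projected forces at the ends, the CSDD of [19] with exponentially shrinking length is
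$$
\begin{cases}
\mu_1\dot x=(I-2vv^T)\big((2-\alpha)\hat F_1+(\alpha-1)\hat F_2\big),\\
\mu_2\dot v=(I-vv^T)(\hat F_1-\hat F_2)/l+G_0'(x)^T\beta,\\
\mu_3\dot l=-l.
\end{cases}\tag{3}
$$
The initial center is feasible and the initial orientation is tangent. The multiplier $\beta$, which involves $G_0''$, preserves these properties. Theorem 2.3 of [19] states that the linearly stable steady states are those where $x$ is an index-1 saddle point, $v$ is its unstable eigenvector and $l=0$.

For curved constraints, this statement requires the rotation to see the Hessian of $L$. Projecting both natural forces at the center, as in [19, (15)], gives only the Hessian of $E$. For example, take
$$
E=x_3+\tfrac12(x_1^2-x_2^2),\qquad G_0=x_3+x_1^2-x_2^2.
$$
At the origin $\hat H=\operatorname{diag}(-1,1)$, whereas the projected Hessian of $E$ is $\operatorname{diag}(1,-1)$. Under that reading the correct orientation $e_1$ is unstable. We therefore take differences of $\nabla_xL$, in agreement with the use of the Riemannian Hessian in [4, 9, 17].

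### 2.3. Formulation of the ICSDD

Fix $\kappa>0$. The projected force is
$$
F(x)=\operatorname*{argmin}_u\Big\{\tfrac12\|u+\nabla E(x)\|^2:\ \kappa G_0(x)+G_0'(x)u=0,\ \ \kappa G_i(x)+G_i'(x)u\le0,\ i\ge1\Big\}.\tag{4}
$$
Let $\eta(x)$ be a multiplier of this problem, so that $F(x)=-\nabla_xL(x,\eta(x))$. The dynamics is defined wherever $F$ and $\eta$ exist. Lemma 2.3 shows that both exist and are unique near every KKT point.

The projection used for the orientations is
$$
P(x)=\int_1^2P_{\sigma(x,\theta)}(x)\,d\theta,\qquad \sigma(x,\theta)=\{i\ge1:G_i(x)\ge-\theta\rho(x)\},\qquad \rho(x)=\|F(x)\|^{1/2}.\tag{5}
$$
This is a convex combination of at most $m+1$ orthogonal projections. Averaging over $\theta$ prevents jumps when a constraint crosses the tolerance $\rho$.

Let $V=(v_1,\dots,v_k)$ be an orthonormal frame. Elements of $\mathcal H^k$ are viewed as operators $\mathbb R^k\to\mathcal H$ with the Hilbert–Schmidt norm. Put $U=P(x)V=(u_1,\dots,u_k)$, and define $W=(w_1,\dots,w_k)$ by
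$$
w_j=\frac{\nabla_xL\big(x+(\alpha-1)lu_j,\eta(x)\big)-\nabla_xL\big(x-(2-\alpha)lu_j,\eta(x)\big)}{l}
=\int_{\alpha-2}^{\alpha-1}\nabla_x^2L(x+slu_j,\eta(x))u_j\,ds.\tag{6}
$$
The quotient is used in computation, and the integral extends it to $l=0$. With the $k\times k$ matrices $\Lambda=U^TW$ and $\Gamma=V^TU$, the ICSDD for $z=(x,V,l,Z)$ is
$$
\begin{cases}
\mu_1\dot x=B(V,Z)F(x),\\
\mu_2\dot V=U\Lambda^T-PW\Gamma+\kappa(U-V\Gamma),\\
\mu_3\dot l=-l,\\
\mu_4\dot Z=\big((I-P)W-Z\Lambda\big)\Lambda^T,
\end{cases}\tag{7}
$$
where $Z\in\mathcal H^k$ and
$$
B(V,Z)=I-2VV^T-VZ^T(I-VV^T).
$$
States are always taken with $V^TV=I$ and $l\ge0$. We do not require $x$ to be feasible or $V$ to be tangent, initially or later.

The second equation rotates the frame and draws it toward the tangent space. Its combination of a skew-symmetric rotation with a restoring term resembles the landing field of [1]. The variable $Z$ records the normal part of the force difference, which (3) discards. When the center moves off a constraint, the last term of $B$ shifts it along $V$ so that it follows the ridge of the energy. This costs no additional force evaluation. At a stable equilibrium, $V+Z$ spans a left invariant subspace of $P_*H$, as in the gentlest ascent dynamics for nongradient systems [5].

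### 2.4. Analysis of stable equilibria of ICSDD

We begin with the local behavior of $F$. The argument is a standard one in sensitivity analysis. We write $\operatorname{Proj}$ for the nearest point projection onto a closed convex set.

**Lemma 2.3.** *We have $F(x)=0$ if and only if $x$ is a KKT point. Near a KKT point $x^*$, the maps $F$ and $\eta$ are uniquely defined and Lipschitz, and*
$$
F(x^*+\xi)=D(\xi)+O(\|\xi\|^2),\qquad D(\xi):=\operatorname{Proj}_{\mathcal C}(\kappa\xi-H\xi)-\kappa\xi.\tag{8}
$$
*Moreover, if $x,x'$ lie within a small distance $\delta$ of $x^*$ and $\xi=x-x'$, then there are $q\in\mathcal T_+$ and $n\perp\mathcal T$ with $n^Tq\ge0$ and*
$$
F(x)-F(x')=q-\kappa\xi+O(\delta\|\xi\|),\qquad q+n=\kappa\xi-H\xi+O(\delta\|\xi\|).\tag{9}
$$

**Proof.** The optimality conditions of (4) at $u=0$ are the KKT conditions, which gives the first assertion.

Omit for the moment the inequalities outside $A$. Put $s=\kappa G_A+J_AF$ and $\mathcal M=\mathcal B\times\mathbb R_+^A$. The optimality conditions become
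$$
F=-\nabla E-J_A^T\eta,\qquad \eta\in\mathcal M,\qquad s^T(\zeta-\eta)\le0\quad\text{for all }\zeta\in\mathcal M.
$$
Here $-s=J_AJ_A^T\eta+J_A\nabla E-\kappa G_A$, and $J_AJ_A^T$ is uniformly coercive near $x^*$. So $\eta$ minimizes over $\mathcal M$ a uniformly convex quadratic function whose coefficients are Lipschitz in $x$. It is therefore unique and Lipschitz, and so is $F$. At $x^*$ we obtain $\eta^*$ and $F=0$. Hence the omitted inequalities hold strictly nearby, and restoring them changes nothing.

Near $x^*$ we have $\eta_i>0$ for $i\in A_+$, so $s_0=0$ and $s_i=0$ for $i\in A_+$. Let $\Delta$ denote the difference of the values at $x$ and $x'$, and put $J=J_A(x^*)$. Adding the two variational inequalities gives $\Delta\eta^T\Delta s\ge0$. Since $F$ and $\eta-\eta^*$ are $O(\delta)$, Taylor expansion gives
$$
\Delta s=J(\kappa\xi+\Delta F)+O(\delta\|\xi\|),\qquad \Delta F=-H\xi-J^T\Delta\eta+O(\delta\|\xi\|).
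$$
As $J$ has a bounded right inverse, there is $q=\kappa\xi+\Delta F+O(\delta\|\xi\|)$ with $Jq=\Delta s$. This $q$ and $n=J^T\Delta\eta$ have the properties claimed in (9).

Now take $x'=x^*$ and $\delta=\|\xi\|$, so that $\Delta s=s$. For $i\in A\setminus A_+$ we have $s_i\le0$, $\Delta\eta_i=\eta_i\ge0$ and $\eta_is_i=0$. Thus $q\in\mathcal C$, $n$ lies in the polar cone $\mathcal C^\circ$, and $n^Tq=0$. These relations say that $q=\operatorname{Proj}_{\mathcal C}(q+n)$. Since projections are nonexpansive, (8) follows. $\square$

The next lemma shows that (7) is well posed. It also shows that (5) detects the active set whenever $x^*$ satisfies the error bound
$$
\|x-x^*\|\le M\|F(x)\|\qquad\text{for }x\text{ near }x^*.\tag{10}
$$

**Lemma 2.4.** *For $x(0)$ near a KKT point $x^*$ and $l(0)$ small, the system (7) has a unique local solution, and $V^TV=I$ is preserved. If (10) holds, then $P(x)=P_A(x)$ near $x^*$, and the right-hand side of (7) is Lipschitz for $x$ near $x^*$, $l$ small and $Z$ bounded.*

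**Proof.** Near $x^*$ we have $P=\sum_{\sigma\subset A}\omega_\sigma P_\sigma$, and each $P_\sigma$ is Lipschitz by (A2). Where $F\neq0$, the weight $\omega_\sigma$ is the length of
$$
\Big\{\theta\in[1,2]:\ \max_{i\in\sigma}(-G_i/\rho)\le\theta<\min_{i\notin\sigma}(-G_i/\rho)\Big\},
$$
which is locally Lipschitz in $x$. By (6) and (A1), the vector field is locally Lipschitz there.

Along any solution, $\|\dot x\|\le M\|F(x)\|$ locally. By Gronwall's inequality, $F(x(t))$ vanishes either identically or nowhere. In the first case $x$ and $P$ are constant, and the remaining equations are locally Lipschitz. This gives existence and uniqueness in both cases.

Since $P$ and $\Gamma$ are symmetric,
$$
\mu_2V^T\dot V=(\Gamma\Lambda^T-\Lambda\Gamma)+\kappa(I-V^TV)\Gamma,
$$
and the first term is skew-symmetric. So $V^TV-I$ solves a homogeneous linear equation and remains zero.

Under (10), for $i\in A$ and $x$ near $x^*$ we have $|G_i(x)|\le M\|F(x)\|\le\rho(x)$. Hence $\sigma(x,\theta)=A$ for all $\theta\in[1,2]$, which gives the last assertion. $\square$

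At $l=0$, the system is invariant under $(V,Z)\mapsto(VQ,ZQ)$ for orthogonal $k\times k$ matrices $Q$. A steady state $z^*$ necessarily has $l^*=0$, so it belongs to an orbit of steady states
$$
\mathcal O=\{(x^*,V^*Q,0,Z^*Q):Q^TQ=I\}.
$$
The operator $B$ is constant on $\mathcal O$. We call $z^*$ *exponentially stable* if there are $M,\gamma>0$ such that every solution starting near $\mathcal O$ exists for all $t\ge0$ and satisfies
$$
\operatorname{dist}(z(t),\mathcal O)\le Me^{-\gamma t}\operatorname{dist}(z(0),\mathcal O).
$$
For $k=1$ the orbit consists of two points and this is the usual notion, which is equivalent to linear stability for a $C^1$ vector field.

**Lemma 2.5.** *At every steady state of (7), $x^*$ is a KKT point and $l^*=0$. The steady states with invertible $\Lambda^*$ are exactly those states over KKT points for which $l^*=0$, $\Lambda^*=V^{*T}HV^*$ is invertible, and*
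$$
\operatorname{ran}V^*\subset\mathcal T,\qquad \hat HV^*=V^*\Lambda^*,\qquad Z^*=(I-P_*)HV^*(\Lambda^*)^{-1}.\tag{11}
$$
*A steady state with singular $\Lambda^*$ is not exponentially stable.*

**Proof.** The identities $BV=-V$ and $(I-VV^T)B=I-VV^T$ show that $B$ is invertible. Hence $F(x^*)=0$. At $x=x^*$ and $l=0$ we have $P=P_*$ and $W=HU$, so
$$
\mu_2\dot V=U\Lambda-\hat HU\Gamma+\kappa(U-V\Gamma),\qquad \mu_4\dot Z=\big((I-P_*)HU-Z\Lambda\big)\Lambda,\tag{12}
$$
with $U=P_*V$, $\Lambda=U^THU$ and $\Gamma=U^TU$.

If $\Lambda^*$ is invertible, then $U^*$ is injective and $\Gamma^*$ is invertible. Applying $I-P_*$ to the first equation gives $(I-P_*)V^*\Gamma^*=0$. Thus $U^*=V^*$ and $\Gamma^*=I$, and (11) follows. The converse is immediate from (12).

If $\Lambda^*b=0$ with $b\ne0$, fix $u\neq0$ in $\mathcal H$. Replacing $Z^*$ by $Z^*+\varepsilon ub^T$ gives another steady state. For small $\varepsilon\neq0$ this changes $\|Z^*\|$, so the new state lies outside $\mathcal O$. This excludes exponential stability. $\square$

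We now explain the effect of $Z$. Fix a steady state satisfying (11). Until the end of Lemma 2.6, we write $V,Z,\Lambda,B$ for the values there. Put
$$
\Pi=I-VV^T,\qquad S=H-HV\Lambda^{-1}V^TH,
$$
so that $SV=0$. We use the coordinates
$$
a=V^TH\xi,\qquad y=\Pi\xi,\qquad\text{with inverse}\qquad \xi=y+V\Lambda^{-1}(a-V^THy).
$$
By (11), $HV=(V+Z)\Lambda$ and $V^TZ=0$. It follows that
$$
V^THB=-\Lambda V^T,\qquad \Pi B=\Pi,\qquad H\xi=Sy+(V+Z)a.\tag{13}
$$
The first identity is the purpose of the correction. It makes the leading-order equation for $a$ independent of which constraints are acting.

For $\mathcal K=\mathcal C$ or $\mathcal T_+$, put $\mathcal K'=\Pi\mathcal K=\mathcal K\cap(\operatorname{ran}V)^\perp$. Then $\xi\in\mathcal K$ if and only if $y\in\mathcal K'$, and $\xi^TH\xi=y^TSy$ when $a=0$. Hence (2) with $\mathcal V=\operatorname{ran}V$ is equivalent to
$$
\Lambda\text{ is negative definite and }S\text{ is coercive on }\mathcal K'.\tag{14}
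$$

**Lemma 2.6.** *Assume (14). There is a function $\varphi$ on $\mathcal H$ with Lipschitz gradient and $c\|\xi\|^2\le\varphi(\xi)\le M\|\xi\|^2$ which has the following property. For all $\xi\in\mathcal H$, $q\in\mathcal K$ and $n\perp\mathcal T$ with $n^Tq\ge0$,*
$$
\nabla\varphi(\xi)^TB(q-\kappa\xi)\le-c\|\xi\|^2+M\|r\|^2,\qquad r:=q+n-\kappa\xi+H\xi.\tag{15}
$$
*If $\mathcal K=\mathcal T_+$, then $\varphi$ is a quadratic form.*

**Proof.** Put $f=q-\kappa\xi=-H\xi-n+r$. By (13), the $a$-coordinate of $Bf$ is
$$
V^THBf=\Lambda(a-V^Tr),\tag{16}
$$
and its $y$-coordinate is
$$
g:=\Pi q-\kappa y=-Sy-n+h,\qquad h:=\Pi r-Za.\tag{17}
$$
Since $n\perp\operatorname{ran}V$,
$$
0\le n^Tq=n^T\Pi q=(-Sy-g+h)^T(\kappa y+g).
$$
Expanding, and using $h^Tg-\|g\|^2\le\frac14\|h\|^2$, we get
$$
(Sy+\kappa y)^Tg\le-\kappa\,y^TSy+\kappa\|h\|\|y\|+\tfrac14\|h\|^2.\tag{18}
$$

Let $y^\circ=y-\operatorname{Proj}_{\mathcal K'}y$. This is the gradient of $\frac12\operatorname{dist}(y,\mathcal K')^2$, and it is Lipschitz in $y$. It lies in the polar cone of $\mathcal K'$ and satisfies $y^Ty^\circ=\|y^\circ\|^2$. As $\Pi q\in\mathcal K'$, we obtain
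$$
g^Ty^\circ\le-\kappa\|y^\circ\|^2.\tag{19}
$$
Writing $y=\operatorname{Proj}_{\mathcal K'}y+y^\circ$ and using (14) and Young's inequality, we find $M_1>0$ such that
$$
y^TSy+M_1\|y^\circ\|^2\ge c\|y\|^2\qquad\text{for all }y\perp\operatorname{ran}V.
$$
Define
$$
\psi(y)=\tfrac12\big(y^TSy+\kappa\|y\|^2+M_1\|y^\circ\|^2\big).
$$
Then (18) and (19) give
$$
\nabla\psi(y)^Tg\le-c\|y\|^2+M(\|a\|^2+\|r\|^2).
$$
Also $a^T\Lambda(a-V^Tr)\le-c\|a\|^2+M\|r\|^2$. Therefore $\varphi(\xi)=\psi(y)+M_2\|a\|^2$ satisfies (15) for large $M_2$. When $\mathcal K$ is a subspace, $y^\circ$ is linear in $y$ and $\varphi$ is quadratic. $\square$

We can now prove the main result.

**Theorem 2.7.** *Assume (A1) and (A2), and let $k\ge1$, $\alpha\in[1,2]$ and $\kappa,\mu_1,\dots,\mu_4>0$. A state $(x^*,V^*,l^*,Z^*)$ is an exponentially stable steady state of (7) if and only if:*

1. *$x^*$ is a strict index-$k$ saddle point of $E$ on $\Omega$;*
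2. *the columns of $V^*$ span the negative spectral subspace of $\hat H$, and $Z^*=(I-P_*)HV^*(V^{*T}HV^*)^{-1}$;*
3. *$l^*=0$.*

**Proof.** Write $B^*=B(V^*,Z^*)$. For any $\xi$, the vectors
$$
q=\operatorname{Proj}_{\mathcal C}(\kappa\xi-H\xi),\qquad n=\kappa\xi-H\xi-q\tag{20}
$$
satisfy $n\in\mathcal C^\circ\subset\mathcal T^\perp$, $n^Tq=0$, $r=0$ and $D(\xi)=q-\kappa\xi$.

*Sufficiency.* By Lemmas 2.2 and 2.5, the state is steady and (14) holds with $\mathcal K=\mathcal C$. Lemma 2.6, applied to (20), gives $\nabla\varphi(\xi)^TB^*D(\xi)\le-c\|\xi\|^2$.

Let $d=\operatorname{dist}(z,\mathcal O)$ and $\xi=x-x^*$. We have $B(V,Z)=B^*+O(d)$ and $\|\nabla\varphi(\xi)\|\le M\|\xi\|$. So (8) implies, for small $d$,
$$
\nabla\varphi(\xi)^TB(V,Z)F(x)\le-c\|\xi\|^2.\tag{21}
$$
In particular (10) holds, and by Lemma 2.4 the vector field is Lipschitz near $\mathcal O$.

To control the other variables, put
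$$
X=(P_*-V^*V^{*T})V,\qquad Y=(I-P_*)V,\qquad R=Z-Z^*V^{*T}V,
$$
$$
d_1^2=\varphi(\xi)+l^2,\qquad d_2^2=\|X\|^2+\|Y\|^2,\qquad d_3^2=\|R\|^2.
$$
These quantities vanish on $\mathcal O$, so $d_1+d_2+d_3\le Md$. Conversely, $K=V^{*T}V$ satisfies $K^TK=I-X^TX-Y^TY$. Its orthogonal polar factor $Q$ therefore satisfies $K=Q+O(d_2^2)$, and
$$
V=V^*Q+O(d_2),\qquad Z=Z^*Q+O(d_2+d_3).\tag{22}
$$
Thus $d_1+d_2+d_3$ is comparable to $d$.

The equations for $V$ and $Z$ differ from (12) by $O(d_1)$. In the rest of this part, $\Lambda$ and $\Gamma$ are as in (12). Then $\Gamma=I-Y^TY$, and $\Lambda$ is uniformly negative definite near $\mathcal O$. Projecting the first equation of (12) gives
$$
\mu_2\dot X=X\Lambda-\hat HX\Gamma+\kappa XY^TY+O(d_1),\qquad \mu_2\dot Y=-\kappa Y\Gamma+O(d_1).
$$
The matrices $X^T\hat HX$ and $\Gamma$ are positive semidefinite, so $\operatorname{tr}(X^T\hat HX\Gamma)\ge0$. Also $\operatorname{tr}(X^TX\Lambda)\le-c\|X\|^2$. (A similar estimate appears in [15, Lemma 4.1].)

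The first right-hand side in (12) depends only on $V$ and vanishes at $V^*Q$. By (22), $\dot V=O(d_1+d_2)$. In the second, substitute $Z=R+Z^*V^{*T}V$. This gives $-R\Lambda^2$ plus a smooth function of $V$ that vanishes at $V^*Q$. Hence
$$
\mu_4\dot R=-R\Lambda^2+O(d_1+d_2).
$$
Together with (21), these relations show that, for small $d$,
$$
\tfrac{d}{dt}d_1^2\le-cd_1^2,\qquad \tfrac{d}{dt}d_2^2\le-cd_2^2+Md_1^2,\qquad \tfrac{d}{dt}d_3^2\le-cd_3^2+M(d_1^2+d_2^2).
$$
For a small fixed $\nu>0$, we conclude that
$$
\Phi:=d_1^2+\nu d_2^2+\nu^2d_3^2\quad\text{satisfies}\quad cd^2\le\Phi\le Md^2,\qquad \dot\Phi\le-c\Phi\tag{23}
$$
near $\mathcal O$. Small sublevel sets of $\Phi$ are therefore forward invariant. Solutions in them exist for all time, and exponential stability follows.

*Necessity.* By Lemma 2.5, $x^*$ is a KKT point, $l^*=0$, $\Lambda^*$ is invertible and (11) holds. Thus the identities (13), (16) and (17) are available, since they do not use (14).

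Fix $\xi_0\in\mathcal H$, solve (7) from $(x^*+\varepsilon\xi_0,V^*,0,Z^*)$ with $\varepsilon>0$ small, and put $\xi_\varepsilon=(x-x^*)/\varepsilon$. Exponential stability gives $\|\xi_\varepsilon(t)\|\le Me^{-\gamma t}\|\xi_0\|$ and $B(V,Z)=B^*+O(\varepsilon)$. Since $D$ is positively homogeneous, (8) gives
$$
\mu_1\dot\xi_\varepsilon=B^*D(\xi_\varepsilon)+O(\varepsilon).
$$
As $D$ is Lipschitz, Gronwall's inequality lets us pass to the limit on bounded time intervals. We find that every solution of
$$
\mu_1\dot\xi=B^*D(\xi)\tag{24}
$$
satisfies $\|\xi(t)\|\le Me^{-\gamma t}\|\xi(0)\|$.

By (16) and (20), $\mu_1\dot a=\Lambda^*a$ along (24). Since $a(0)$ is arbitrary, the symmetric matrix $\Lambda^*$ is negative definite.

Next take $a(0)=0$ and $y(0)=y_0\in\mathcal C'$. Then $a\equiv0$, and (17) becomes
$$
\mu_1\dot y=g=\Pi q-\kappa y=-Sy-n.
$$
Since $\Pi q\in\mathcal C'$, variation of constants shows that $y(t)$ stays in the closed convex cone $\mathcal C'$. Hence $n^Tg=-\kappa n^Ty\ge0$, and
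$$
\frac{d}{dt}\,\frac12y^TSy=-\frac{\|g\|^2+n^Tg}{\mu_1}\le-\mu_1\|\dot y\|^2.
$$
We know that $y(t)\to0$. Since $\|\xi(0)\|\le M\|y_0\|$, there is also $\tau>0$, independent of $y_0$, with $\|y(\tau)\|\le\|y_0\|/2$. Consequently
$$
\frac12y_0^TSy_0\ge\mu_1\int_0^\infty\|\dot y\|^2dt\ge\frac{\mu_1}{\tau}\|y(\tau)-y_0\|^2\ge\frac{\mu_1}{4\tau}\|y_0\|^2.
$$
This proves (14) for $\mathcal K=\mathcal C$, and hence condition 1. Finally, $\operatorname{ran}V^*$ is a $k$-dimensional invariant subspace on which $\hat H$ is negative definite. By Lemma 2.2 it is the negative spectral subspace, which with (11) gives condition 2. $\square$

For $m=0$ and $k=1$, the conditions on $x^*$, $V^*$ and $l^*$ are those of [19, Theorem 2.3]. Even in this case, the theorem covers infeasible centers and nontangent orientations for a system that never evaluates $G_0''$.

## 3. Numerical Implementation of the ICSDD

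One evaluation of (7) requires the quadratic program (4), the projection (5), and first derivatives of $E$ and $G$ at no more than $2k+1$ points. We now show that the stability persists under discretization and under changes of the problem.

### 3.1. Time discretization

Write (7) as $\dot z=\mathcal F(z)$. Given $z^j$, form $z^j+\Delta t\,\mathcal F(z^j)$, and obtain $z^{j+1}$ by replacing its frame $\tilde V$ with $\tilde V(\tilde V^T\tilde V)^{-1/2}$. No projection onto $\Omega$ is performed.

**Corollary 3.1.** *Let $\mathcal O$ be the orbit of a state satisfying the conditions of Theorem 2.7. For all sufficiently small $\Delta t>0$ and all $z^0$ in a neighborhood of $\mathcal O$ independent of $\Delta t$,*
$$
\operatorname{dist}(z^j,\mathcal O)\le M(1-c\Delta t)^{j}\operatorname{dist}(z^0,\mathcal O).
$$

**Proof.** Take $\Delta t<\mu_3$, so that a positive dimer length stays positive. Since $V^T\dot V$ is skew-symmetric, $\tilde V^T\tilde V=I+\Delta t^2\dot V^T\dot V$. Also $\|\mathcal F\|^2\le M\Phi$ near $\mathcal O$, so the normalization moves the frame by $O(\Delta t^2\Phi(z^j))$. The function $\Phi$ has Lipschitz gradient, and (23) gives
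$$
\Phi(z^{j+1})\le(1-c\Delta t+M\Delta t^2)\Phi(z^j).
$$
The result follows by induction. $\square$

### 3.2. The case of linear constraints

Let $m=0$, $k=1$ and $G_0$ be affine. If $x(0)$ is feasible, $v(0)$ is tangent and $Z(0)=0$, then $x$ stays feasible, $v$ stays tangent and $Z$ stays normal. The correction in $B$ annihilates $F$, and (7) reduces to (3) with the translation force evaluated at the center.

For a polyhedron $\Omega\subset\mathbb R^N$ described by affine constraints, Theorem 2.7 and Corollary 3.1 hold without (A2). Here $\mathcal C$ is the intersection of the tangent cone of $\Omega$ at $x^*$ with $\nabla E(x^*)^\perp$. Indeed, their proofs use (A2) only to obtain (8) and the Lipschitz continuity of $F$, $\eta$ and $P_\sigma$. In the polyhedral case the $P_\sigma$ are constant, $\eta$ cancels from (6), and
$$
F(x)=\kappa\big(\operatorname{Proj}_\Omega(x-\nabla E(x)/\kappa)-x\big)
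$$
is locally Lipschitz. The reduction lemma for polyhedra [3, Lemma 2E.4] gives
$$
\operatorname{Proj}_\Omega\big(x^*-\nabla E(x^*)/\kappa+h\big)=x^*+\operatorname{Proj}_{\mathcal C}h
$$
for all small $h$. Taking $h=\xi-H\xi/\kappa+O(\|\xi\|^2)$ yields (8).

### 3.3. Parameter continuation

A local analysis based on strict complementarity applies only where the active set of (4) is constant. This neighborhood shrinks as a multiplier or a slack tends to zero. With a fixed tolerance in (5), the ICSDD converges uniformly through such a transition.

**Theorem 3.2.** *Let $E$ and $G$ depend on a parameter $p$ in a normed space. Assume that they and their first two $x$-derivatives are Lipschitz in $(x,p)$ near $(x^*,0)$. For $p=0$, assume (A2), let $x^*$ be a strong index-$k$ saddle point, and let $\mathcal O$ be its orbit from Theorem 2.7. In (5), replace $\rho(x)$ by a constant $\rho>0$ with $G_i(x^*)<-2\rho$ for all inactive constraints at $p=0$.*

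*Then there are $\delta,M,\gamma>0$, independent of $p$, with the following property. For $\|p\|<\delta$, the perturbed problem has a strong index-$k$ saddle point $x_p$ with $\|x_p-x^*\|\le M\|p\|$. Every solution of its ICSDD with $\operatorname{dist}(z(0),\mathcal O)<\delta$ exists for all $t\ge0$ and satisfies*
$$
\|x(t)-x_p\|\le Me^{-\gamma t}\|x(0)-x_p\|.
$$

**Proof.** The symbols $A,A_+,H,\mathcal T,\mathcal T_+$ refer to $p=0$. For $(x,p)$ near $(x^*,0)$ we have $P=P_A$. The quadratic function in the proof of Lemma 2.3 now has coefficients Lipschitz in $(x,p)$, so $F$ and $\eta$ are jointly Lipschitz. The expansions in that proof give (9) uniformly for $\|p\|\le\delta$.

The vector field is thus Lipschitz in $(z,p)$, and for $p=0$ it agrees near $\mathcal O$ with that of Theorem 2.7. By (23),
$$
\dot\Phi\le-c\Phi+M\|p\|^2.
$$
Solutions therefore exist for all time and remain in any prescribed neighborhood of $\mathcal O$, once $\delta$ is small enough.

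By Lemma 2.2, we may apply Lemma 2.6 with $\mathcal K=\mathcal T_+$. It gives a coercive quadratic form $\frac12\xi^T\Sigma\xi$. Combining (9) with (15), we obtain
$$
(x-x')^T\Sigma\,B(V,Z)\big(F(x)-F(x')\big)\le-c\|x-x'\|^2\tag{25}
$$
for $z$ near $\mathcal O$, $x'$ near $x^*$ and $p$ small.

For a small fixed $\tau>0$, it follows that $x\mapsto x+\tau\Sigma B^*F(x)$ is a contraction on a ball about $x^*$, uniformly in $p$. It moves $x^*$ by $O(\|p\|)$, so for small $p$ it has a fixed point $x_p=x^*+O(\|p\|)$. Since $\Sigma B^*$ is invertible, $F(x_p)=0$. Taking $x'=x_p$ in (25) proves the decay estimate.

It remains to identify the type of $x_p$. By (2) and Young's inequality, the form
$$
u^THu+M\big(\|V^{*T}Hu\|^2+\|J_{A_+}(x^*)u\|^2\big)
$$
is coercive on $\mathcal H$ for large $M$. This property and the negative definiteness of $V^{*T}HV^*$ persist when $H$, $J_{A_+}(x^*)$ and $V^*$ are replaced by the Lagrangian Hessian at $x_p$, by $J_{A_+}(x_p)$ and by $P_A(x_p)V^*$. At $x_p$, the active set is contained in $A$ and the multipliers indexed by $A_+$ are positive. Hence $x_p$ is a strong index-$k$ saddle point with $\mathcal V=\operatorname{ran}P_A(x_p)V^*$. $\square$

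## 4. Applications and Examples

In this section $\mathcal H=\mathbb R^N$ and $k=1$. We first compare Definition 2.1 with the topological notion of a transition state. We then show what can happen without the correction in $B$, and at corners with no unstable tangent direction.

### 4.1. Application to transition states

In the spirit of Hofer [8], call a KKT point $x^*$ a *mountain pass* if
$$
\{x\in\Omega\cap\mathcal N:E(x)<E(x^*)\}
$$
is nonempty and disconnected for every sufficiently small open neighborhood $\mathcal N$ of $x^*$. The error bound (10) serves as the nondegeneracy condition. By (21), it holds at every strict saddle point.

**Proposition 4.1.** *Assume (A1) and (A2). Let $x^*$ be a KKT point that satisfies (10) and at which $\hat H$ has a negative eigenvalue. Then $x^*$ is a mountain pass if and only if it is a strict index-1 saddle point.*

**Proof.** Let $v$ be a unit eigenvector of $\hat H$ with negative eigenvalue. We use (13) and (14) with $V=v$. With $J=J_A(x^*)$, define
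$$
\Psi(x)=P_*(x-x^*)+J^T(JJ^T)^{-1}G_A(x).
$$
Then $\Psi'(x^*)=I$ and $J\Psi=G_A$. So $\Psi$ maps $\Omega$ locally onto $\mathbb Rv\oplus\Omega'$, where $\Omega'\subset v^\perp$ is a polyhedral cone. The transformed energy
$$
E(\Psi^{-1}\xi)=L(\Psi^{-1}\xi,\eta^*)-\eta^{*T}J\xi
$$
has gradient $-J^T\eta^*$ and Hessian $H$ at the origin, where the zero components of $\eta^*$ outside $A$ are omitted.

Write $\xi=sv+y$. Locally the energy is strictly concave in $s$, with a $C^1$ maximizer $s(y)$ and $s(0)=0$. The maximum value $\bar E(y)$ is $C^2$, with gradient $-J^T\eta^*$ and Hessian $S$ at $0$. Its critical cone on $\Omega'$ is $\mathcal C'$.

If $0$ is a local minimizer of $\bar E$ on $\Omega'$, then the strict sublevel set misses the ridge $s=s(y)$ and meets both sides of it. Hence $x^*$ is a mountain pass.

Otherwise, consider arbitrarily small boxes $|s|<2\delta$, $\|y\|<\delta'$. Choose $\delta'$ so that $|s(y)|<\delta$ and the energy is below $E(x^*)$ on the two convex slices $s=\pm\delta$, $y\in\Omega'$. By monotonicity on each side of the ridge, every point of the strict sublevel set is joined within that set to one of the slices. A point $y\in\Omega'$ with $\bar E(y)<E(x^*)$ gives a segment joining the two slices. So $x^*$ is not a mountain pass.

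It remains to show that $0$ is a local minimizer of $\bar E$ exactly when $S$ is coercive on $\mathcal C'$. Coercivity is sufficient by the second-order sufficient condition. Conversely, at a local minimizer $y^TSy\ge0$ on $\mathcal C'$. Suppose equality holds at some $y\neq0$. Then $y$ minimizes the form on $\mathcal C'$, and since $Sy\perp v$ we get $-Sy\in\mathcal C^\circ$. The vector $\xi$ with coordinates $(a,y)=(0,y)$ lies in $\mathcal C$ and satisfies $H\xi=Sy$ and $\xi^TH\xi=0$. Hence $D(\xi)=0$, and (8) gives $F(x^*+\varepsilon\xi)=O(\varepsilon^2)$, contradicting (10). Coercivity now follows by compactness. $\square$

### 4.2. Instability of the uncorrected reflection

Consider
$$
E(x)=-\tfrac12(x_1-2x_2)^2+\tfrac12x_2^2,\qquad x_2\ge0,\qquad H=\begin{pmatrix}-1&2\\2&-3\end{pmatrix}.
$$
The origin is a strong index-1 saddle point with $\mathcal T=\mathbb Re_1$ and zero multiplier. The projected force is
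$$
F(x)=\big(x_1-2x_2,\ \max\{-2x_1+3x_2,\,-\kappa x_2\}\big)^T.
$$
If $Z$ is held at zero in (7), then near the origin
$$
v=e_1,\qquad x(t)=\varepsilon e^{t/\mu_1}(1,1)^T
$$
solves the remaining equations for small $\varepsilon>0$. The saddle point with its tangent orientation is thus unstable for all values of the parameters. With the correction, for which $Z^*=(0,-2)^T$, it is exponentially stable by Theorem 2.7.

One might instead reflect along the negative eigenvector of the full matrix $H$. This reflection is $(H+2I)/\sqrt5$. On the half-plane where $F_2=-\kappa x_2$, the resulting system is
$$
\mu_1\dot x=-\frac1{\sqrt5}\begin{pmatrix}-1&2+2\kappa\\-2&4-\kappa\end{pmatrix}x.
$$
Its coefficient matrix has trace $(\kappa-3)/\sqrt5$ and determinant $\kappa$. For $\kappa\ge26$ it has a positive real eigenvalue. One ray of the eigenline lies in the closed half-plane, so this choice can fail as well.

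### 4.3. An obstruction at corners

The negative eigenvalue in Proposition 4.1 cannot be dropped. The reason applies to a whole class of dynamics.

**Proposition 4.2.** *Let $E(x)=(x_1+x_2+x_3)^2-\frac32\|x\|^2$ on $\Omega=\mathbb R^3_+$. The origin is a mountain pass and satisfies (10). However, no system with state $z=(x,\text{auxiliary variables})$ and position equation $\dot x=B(z)F(x)$, where $B$ is a continuous matrix function, has an exponentially stable equilibrium point with $x=0$.*

**Proof.** If $x_1=x_2\ge x_3\ge0$, then $E=x_1^2+4x_1x_3-\frac12x_3^2\ge0$. By symmetry, each feasible point with $E<0$ has a unique largest coordinate. As $E<0$ on the three positive axes, the origin is a mountain pass.

Let $\mathbf 1=(1,1,1)^T$. Here $H=2\mathbf 1\mathbf 1^T-3I$ and $-F(x)=\min(\kappa x,Hx)$ componentwise. All principal submatrices of $H$ are nonsingular, so $F$ vanishes only at $0$. Homogeneity gives (10).

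The Brouwer degree of $-F$ equals that of its bounded perturbation $\min(\kappa x,Hx+\mathbf 1)$ on a large ball. A zero of this map with $j\ge1$ positive coordinates has each of them equal to $1/(3-2j)$, which forces $j=1$. The zeros are therefore $0,e_1,e_2,e_3$. The map is affine near each of them, with determinant $\kappa^3$ at $0$ and $-\kappa^2$ at the others. So the degree is $-2$.

Suppose that $z^*$ is an exponentially stable equilibrium with $x=0$. The rescaling used for (24) shows that $0$ is exponentially stable for $\dot\xi=B(z^*)F(\xi)$. An asymptotically stable isolated zero of a vector field in $\mathbb R^N$ has index $(-1)^N$ [12, Theorem 52.1]. But the index of $B(z^*)F$ is $\pm2$ if $B(z^*)$ is invertible, and $0$ otherwise. This is a contradiction. $\square$

## 5. Conclusion

We have extended the correspondence between stable dimer configurations and constrained saddle points to inequality constraints and arbitrary index. Under (A1) and (A2), the exponentially stable steady states of the ICSDD correspond exactly to the strict saddle points, whether or not strict complementarity holds. The system uses only first derivatives, and its Euler discretization converges locally for small time steps. With a small fixed tolerance, the continuous dynamics converges uniformly through changes of the active set near strong saddle points.

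All convergence results here are local. Trajectories may leave $\Omega$ before they converge, so the energy must be available in a neighborhood of the feasible set. We have not tested the method numerically. It would be of interest to treat semidefinite constraints and infinitely many inequalities, as in obstacle problems. Another open question is which mountain passes with no unstable tangent direction can be stabilized, given that Proposition 4.2 rules out some of them.

## References

[1] P. Ablin and G. Peyré, Fast and accurate optimization on the orthogonal manifold without retraction, Proc. AISTATS, 2022.

[2] A. Allibhoy and J. Cortés, Control-barrier-function-based design of gradient flows for constrained nonlinear programming, IEEE Trans. Automat. Control, 69 (2024); arXiv:2204.01930.

[3] A. L. Dontchev and R. T. Rockafellar, Implicit Functions and Solution Mappings, 2nd ed., Springer, 2014.

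[4] Q. Du and B. Shi, Convergence analysis of the discrete constrained saddle dynamics and their momentum variants, arXiv:2601.22341, 2026.

[5] W. E and X. Zhou, The gentlest ascent dynamics, Nonlinearity, 24 (2011), 1831–1842.

[6] F. Facchinei, A. Fischer and C. Kanzow, On the accurate identification of active constraints, SIAM J. Optim., 9 (1998), 14–32.

[7] G. Henkelman and H. Jónsson, A dimer method for finding saddle points on high dimensional potential surfaces using only first derivatives, J. Chem. Phys., 111 (1999), 7010–7022.

[8] H. Hofer, A geometric description of the neighbourhood of a critical point given by the mountain-pass theorem, J. London Math. Soc., 31 (1985), 566–570.

[9] Y. Hu and L. Grazioli, Constrained dynamics for searching saddle points on embedded Riemannian submanifolds of Euclidean space, arXiv:2601.03931, 2026.

[10] H. Th. Jongen, T. Möbert, J. Rückmann and K. Tammer, On inertia and Schur complement in optimization, Linear Algebra Appl., 95 (1987), 97–109.

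[11] M. Kojima, Strongly stable stationary solutions in nonlinear programs, in Analysis and Computation of Fixed Points, Academic Press, 1980, 93–138.

[12] M. A. Krasnosel'skii and P. P. Zabreiko, Geometrical Methods of Nonlinear Analysis, Springer, 1984.

[13] W. Liu, Z. Xie and Y. Yuan, A constrained gentlest ascent dynamics and its applications to finding excited states of Bose–Einstein condensates, J. Comput. Phys., 473 (2023), 111719.

[14] T. Luo, J. Yin, L. Zhang and S. Zhang, Convergence of high-index saddle dynamics for degenerate saddle points on critical manifolds, arXiv:2602.01883, 2026.

[15] B. Shi, L. Zhang, X. Zheng and S. Zhu, Asymptotic stability of high-index saddle dynamics, arXiv:2611.09049, 2026.

[16] Y. Wang, G. Zhang and J. Ba, On solving minimax optimization locally: a follow-the-ridge approach, Proc. ICLR, 2020; arXiv:1910.07512.

[17] J. Yin, Z. Huang and L. Zhang, Constrained high-index saddle dynamics for the solution landscape with equality constraints, J. Sci. Comput., 91 (2022), 62.

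[18] J. Zhang and Q. Du, Shrinking dimer dynamics and its applications to saddle point search, SIAM J. Numer. Anal., 50 (2012), 1899–1921.

[19] J. Zhang and Q. Du, Constrained shrinking dimer dynamics for saddle point search with constraints, J. Comput. Phys., 231 (2012), 4745–4758.
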